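\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfV}{\mathbf{V}}
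\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Distribution-Free Learning of Bayesian Network Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop universal PATH (uPATH), a version of the adjacency thresholding algorithm of Huang and Zhou that needs neither a consistent conditional independence test nor a consistent score. For every distribution faithful to a DAG on $p$ nodes, with no further assumption, uPATH returns a nested sequence of at most $\binom{p-1}{2}+1$ equivalence classes that almost surely contains the true class for all large sample sizes. Its selected estimate is strongly consistent for all finitely supported distributions and all densities with a prescribed modulus of continuity. We prove that neither the length of the sequence nor the need for some such regularity can be reduced. More generally, for every class $\calC$ of structures, the smallest size of a universally consistent list of estimates is exactly $h(\calC)$, the largest number of nested members of $\calC$ with the same marginal independences. The best limiting success probability that a single estimate can guarantee is exactly $1/h(\calC)$. One execution of uPATH attains both values for every $\calC$, and the lower bounds hold even for continuous densities between $1/2$ and $2$. In particular, multitrees, and DAGs with a known number of edges, can be learned consistently from arbitrary faithful distributions.
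\end{abstract}

\textbf{Keywords:} Bayesian networks, structure learning, universal consistency, solution path, PC algorithm

\section{Introduction}\label{sec:intro}

A Bayesian network describes the conditional independences of a distribution by a directed acyclic graph (DAG). If the distribution is faithful to the graph, it determines the graph up to Markov equivalence, whatever the nature of the variables \citep{spirtes2000}. The most basic statistical question about structure learning is whether this identifiability can be turned into a consistent estimator.

The usual answers pass the question to a subroutine. Constraint-based methods are correct when given a conditional independence oracle. This is true of the PC algorithm \citep{spirtes2000,colombo2014} and of recent algorithms that need far fewer queries \citep{mones2026}. Score-based methods rely on a consistent score \citep{chickering2002}. \citet{huang2021} combined the two in their $p$-value adjacency thresholding (PATH) algorithm, which extracts a solution path from one run of PC, or of their partitioned PC (pPC) algorithm, and then selects from the path by score. Their Theorem~3 shows that PATH is consistent without tuning the significance level, provided that both a consistent test and a consistent score are supplied.

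Such subroutines exist for finite alphabets, which are the focus of \citet{huang2021}. Consistent structure learning is also understood for Gaussian data \citep{kalisch2007,nandy2018} and for smooth densities with a lower bound on the strength of dependence \citep{jamshidi2024,gao2025}, and polytrees can be learned under weak nonparametric conditions \citep{chatterjee2022}. For unrestricted distributions, however, the subroutines are unavailable. \citet{shah2020} proved that a conditional independence test with uniformly valid level has trivial power when the conditioning variable is continuous. \citet{sutherland2026} has since shown that conditional independence is not in general testable even in the pointwise sense, although it is when the conditioning variable is discrete. These results concern a single independence statement. They leave open how much of a network can be recovered from faithfulness alone, and which kinds of network can be recovered in full.

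We answer both questions with the universal PATH (uPATH) algorithm and a matching lower bound. Specifically, uPATH has the following properties:
\begin{enumerate}
\item For every faithful distribution, its solution path has at most $\binom{p-1}{2}+1$ members and eventually contains the true equivalence class, almost surely. This removes the hypothesis of a consistent test from the guarantee of \citet{huang2021}.
\item Its selected estimate uses no score, and is strongly consistent under a regularity condition that covers finite alphabets, Gaussian distributions, and densities with any prescribed modulus of continuity. No estimator is consistent for all continuous densities.
\item For every class of structures known to contain the truth, the part of its path lying in that class is as short, in the worst case, as the output of any universally consistent method. It therefore returns a single consistent estimate on every class for which this is possible.
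\end{enumerate}

Section~\ref{sec:background} reviews the necessary background. Section~\ref{sec:upath} develops uPATH and states its consistency. Section~\ref{sec:optimal} gives the lower bound, which is the main technical contribution, and derives the exact limits of distribution-free structure learning. We conclude in Section~\ref{sec:discussion}. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

Let $\bfV=\{1,\dots,p\}$ with $p\ge2$ fixed, and let $\calD$ consist of $n$ i.i.d.\ copies of $\bfX=(X_1,\dots,X_p)\sim P$. We take $P$ to be an arbitrary Borel distribution on $[0,1)^p$. Real-valued data are brought to this form by applying the logistic function to each coordinate, which changes no conditional independence. A \emph{triple} $\tau=(i,j,\bfk)$ consists of distinct nodes $i,j$ and a set $\bfk\subseteq\bfV\setminus\{i,j\}$. We write $\pa_\calG(i)$ for the parents of $i$ in a DAG $\calG$, call a node without parents a \emph{root}, and count each node among its own ancestors.

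\subsection{Markov Equivalence and Inclusion}\label{sec:inclusion}

Two DAGs are \emph{equivalent} if they have the same d-separations. This happens exactly when they have the same skeleton and v-structures \citep{verma1991}. We identify an equivalence class with its completed partially directed acyclic graph (CPDAG), and use the same symbol for a representative DAG when convenient.

We use two standard facts \citep{spirtes2000}. First, two nodes are nonadjacent if and only if some set d-separates them, and then the parent set of one of them does. Second, if $i-k-j$ is an unshielded triple, then a set d-separating $i$ and $j$ contains $k$ if and only if $k$ is not a collider on the triple.

Write $\calG\preceq\calG'$ if every d-separation of $\calG'$ holds in $\calG$, and $\calG\prec\calG'$ if in addition they are not equivalent. By the two facts, $\calG\preceq\calG'$ implies that every adjacency of $\calG$ is present in $\calG'$, and that an unshielded triple common to both has the same collider status in both. Hence $\calG\prec\calG'$ implies that $\calG$ has strictly fewer edges.

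The \emph{marginal graph} of $\calG$ joins $i$ and $j$ if they are not d-separated by the empty set. Equivalently, they are joined by a path without colliders, or they have a common ancestor. These graphs have been studied by \citet{textor2015} and \citet{markham2022}.

\begin{definition}[Tower]\label{def:tower}
A \emph{tower} is a set of CPDAGs that is totally ordered by $\preceq$ and whose members have the same marginal graph. The \emph{height} $h(\calC)$ of a nonempty class $\calC$ of CPDAGs is the largest size of a tower contained in $\calC$.
\end{definition}

For example, on three nodes the class of $1\to2\to3$ forms a tower with the complete graph. The class of $1\to2\leftarrow3$ does not, since it makes $X_1$ and $X_3$ marginally independent.

\subsection{Faithfulness}

The distribution $P$ is \emph{Markov} to $\calG$ if every d-separation of $\calG$ is a conditional independence of $P$. It is \emph{faithful} to $\calG$ if the converse also holds. For $P$ to be Markov to $\calG$, it suffices that in some topological order each variable be independent of its other predecessors given its parents. No density is needed for this implication \citep{lauritzen1990}. Throughout, $\calG^*$ denotes the CPDAG to which $P$ is faithful.

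\subsection{The PC, pPC and PATH Algorithms}\label{sec:path}

A skeleton search evaluates triples and declares some of them independent. Following \citet{huang2021}, we call it an \emph{exhaustive investigation} if its output graph has two properties:
\begin{enumerate}[(E1)]
\item A pair $i,j$ is nonadjacent only if some evaluated triple $(i,j,\bfk)$ was declared independent.
\item If $i,j$ are adjacent, then every triple $(i,j,\bfk)$ with $\bfk$ contained in the output neighborhood of $i$, or in that of $j$, was evaluated.
\end{enumerate}
With no cap on the size of conditioning sets, PC is exhaustive. So is pPC for every partition of the nodes, because its last stage visits all remaining sets in (E2). Given the true skeleton and one true separation set for each nonadjacent pair, orienting the v-structures and applying the rules of \citet{meek1995} produces $\calG^*$. This step is called \texttt{skel-to-cpdag}.

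PATH records the largest $p$-value found for each pair in an exhaustive investigation, together with the set attaining it. It thresholds these values to obtain nested skeletons, orients each, and selects by score. Call a score \emph{consistent at $P$} if $\calG^*$ is its unique maximizer among CPDAGs with probability tending to one. Theorem~3 of \citet{huang2021} assumes a fixed faithful $P$, a consistent test and a consistent score. It concludes that the estimate selected from the full path equals $\calG^*$ with probability tending to one, for every sequence of significance levels that does not vanish too quickly.

\section{The uPATH Algorithm}\label{sec:upath}

A solution path depends only on how the node pairs are ranked. To rank them correctly it is enough to estimate a measure of conditional dependence, without deciding whether it is zero. This can be done for every distribution. We first describe such an estimate, and then show how to prune the path to its optimal length.

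\subsection{Measuring Conditional Dependence}

\citet{azadkia2021} showed that a coefficient characterizing conditional independence can be estimated consistently without distributional assumptions. We use an elementary plug-in coefficient whose bias and sampling error are easy to separate. For a distribution $Q$ on $[0,1)^p$ and a triple $\tau=(i,j,\bfk)$, let
\begin{align}\label{eq:rho}
\rho_\tau(Q)=\int_0^1\!\!\int_0^1\E_Q\bigl|\Cov_Q\bigl(\ind{X_i\le s},\ind{X_j\le t}\mid\bfX_\bfk\bigr)\bigr|\,ds\,dt .
\end{align}
Let $P_m$ be the law of the rounded vector $\bfX^{(m)}=2^{-m}\lfloor2^m\bfX\rfloor$. Put $m_n=\lfloor(\log_2n)/(2p)\rfloor$, let $\hat P_n$ be the empirical law of the data rounded at level $m_n$, and set $\hat\rho_\tau=\rho_\tau(\hat P_n)$. This is a finite sum.

\begin{lemma}\label{lma:rho}
The following hold for every $P$ and every triple $\tau=(i,j,\bfk)$.
\begin{enumerate}[(a)]
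\item $\rho_\tau(P)=0$ if and only if $X_i$ and $X_j$ are independent given $\bfX_\bfk$.
\item $\rho_\tau(P_m)\to\rho_\tau(P)$ as $m\to\infty$. If $P$ has a density $f$, and $f_m$ is obtained by averaging $f$ over dyadic cubes of side $2^{-m}$, then
$\abs{\rho_\tau(P_m)-\rho_\tau(P)}\le2^{1-m}+\norm{f-f_m}_1$.
\item With probability at least $1-e^{-\sqrt n/2}$, we have $\abs{\hat\rho_\tau-\rho_\tau(P_{m_n})}\le2n^{-1/4}$ for all triples simultaneously.
\end{enumerate}
\end{lemma}

Fix any sequence of thresholds satisfying
\begin{align}\label{eq:threshold}
a_n\to0,\qquad n^{1/4}a_n\to\infty,
\end{align}
for instance $a_n=1/\log n$. Vanishing thresholds for plug-in statistics are a familiar device for categorical data; see, e.g., \citet{lin2020}. Let $b_n(P)$ be the maximum of $\rho_\tau(P_{m_n})$ over triples with $\rho_\tau(P)=0$, or zero if there are none. We call $P$ \emph{regular} for $(a_n)$ if $b_n(P)=o(a_n)$.

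\begin{remark}\label{rmk:regular}
Every finitely supported $P$ is regular. Indeed, rounding is eventually injective on the support of each coordinate, and then $b_n(P)=0$. By Lemma~\ref{lma:rho}(b), the choice $a_n=1/\log n$ also covers H\"older densities of every exponent. These include nondegenerate Gaussian distributions, whose densities are Lipschitz after the logistic transformation. Given any modulus of continuity $\omega$ for the maximum norm, a sequence with $2^{-m_n}+\omega(2^{-m_n})=o(a_n)$ covers all densities with modulus $O(\omega)$.
\end{remark}

\subsection{Universal Adjacency Thresholding}

We run an exhaustive investigation that declares $\tau$ independent when $\hat\rho_\tau\le a_n$. Small values of $\hat\rho$ play the role of large $p$-values, so we record
\begin{align}\label{eq:phi}
\Phi_{ij}=\min_{\bfk\in\mathcal K_{ij}}\hat\rho_{(i,j,\bfk)},\qquad
\bfS(i,j)\in\operatorname*{argmin}_{\bfk\in\mathcal K_{ij}}\hat\rho_{(i,j,\bfk)},
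\end{align}
where $\mathcal K_{ij}$ contains the conditioning sets evaluated for the pair. Thresholding $\Phi$ gives a path as in PATH, which we prune in two steps.

First, rounding preserves marginal independence, so the marginal graph can be estimated without regularity. We discard the estimates that disagree with it. Second, we compare the remaining estimates with one another. For each, choose a DAG extension and a topological order, and define its \emph{misfit} by
\begin{align}\label{eq:misfit}
\Delta(\calG)=\max\bigl\{\hat\rho_{(i,j,\pa_\calG(i))}: j\text{ precedes }i,\ j\notin\pa_\calG(i)\bigr\},
\end{align}
with $\max\emptyset=0$. In the limit, only a model containing the true model can fit as well as the true model. We therefore discard $\calG$ whenever a competitor that does not contain it fits at least as well. Algorithm~\ref{alg:upath} gives the full procedure.

\begin{algorithm}[h]
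\caption{\texttt{uPATH}($\calD$, $a_n$)}\label{alg:upath}
\begin{algorithmic}[1]
\Require data $\calD$, threshold $a_n$
\Ensure solution path $\calT_n$, selected CPDAG $\hat\calG_n$
\State run an exhaustive investigation, such as PC or pPC, and record $\Phi$ and $\bfS$ as in \eqref{eq:phi}
\State let $\hat U$ be the undirected graph with edges $\{i-j:\hat\rho_{(i,j,\emptyset)}>a_n\}$
\ForAll{$t\in\{-1\}\cup\{\Phi_{ij}:i<j\}$}
\State orient the skeleton $\{i-j:\Phi_{ij}>t\}$ by \texttt{skel-to-cpdag} using $\bfS$
\State make the result a \emph{candidate} if it is a valid CPDAG with marginal graph $\hat U$
\EndFor
\State let $\calT_n$ contain each candidate $\calG$ such that $\calG\preceq\calG'$ for all candidates $\calG'$ with $\Delta(\calG')\le\Delta(\calG)$\label{algl:prune}
\State let $\hat\calG_n$ be the sparsest $\calG\in\calT_n$ with $\Delta(\calG)\le a_n$, or the complete graph if there is none
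\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upath}
Let $P$ be any distribution faithful to a DAG with CPDAG $\calG^*$, and let $(a_n)$ satisfy \eqref{eq:threshold}. The output $\calT_n$ of Algorithm~\ref{alg:upath} is always a tower, and $\abs{\calT_n}\le\binom{p-1}{2}+1$. There is $n_0$, depending only on $P$ and $(a_n)$, such that:
\begin{enumerate}[(i)]
\item $\Pr[\calG^*\in\calT_n]\ge1-e^{-\sqrt n/2}$ for all $n\ge n_0$.
\item If $P$ is regular for $(a_n)$, then $\Pr[\hat\calG_n=\calG^*]\ge1-e^{-\sqrt n/2}$ for all $n\ge n_0$.
\item For any score consistent at $P$, the highest-scoring member of $\calT_n$ equals $\calG^*$ with probability tending to one, whether or not $P$ is regular.
\end{enumerate}
In (i) and (ii), the stated event almost surely holds for all sufficiently large $n$.
\end{theorem}

Part (iii) gives the conclusion of Theorem~3 of \citet{huang2021} without the assumption of a consistent test. Part (ii) also removes the score, strengthens the mode of convergence, and includes their discrete setting. Part (i) needs nothing beyond faithfulness.

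\section{Optimal Distribution-Free Structure Learning}\label{sec:optimal}

Theorem~\ref{thm:upath} leaves open whether a better method could shorten the path, or select from it without regularity. We now rule out both possibilities for all methods, whether or not they use tests or scores.

\subsection{Unavoidable Towers}

A \emph{list estimator} $\calL_n$ is a measurable, possibly randomized, function of $\calD$ whose value is a set of CPDAGs. Let $\calF(\calG)$ be the set of distributions faithful to $\calG$ that have a continuous density on $[0,1]^p$ with values in $[1/2,2]$.

\begin{theorem}\label{thm:lower}
Let $\calG_1\prec\dots\prec\calG_h$ be any tower and let $(\calL_n)$ be any sequence of list estimators. Define
\[
\gamma_t=\inf_{P\in\calF(\calG_t)}\liminf_{n\to\infty}{\Pr}_P[\calG_t\in\calL_n],\qquad t=1,\dots,h.
\]
For every $\beta>0$ there is a single $P\in\calF(\calG_h)$, whose density is a trigonometric polynomial, such that
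\[
\liminf_{n\to\infty}{\Pr}_P[\calG_t\in\calL_n]\ge\gamma_t-\beta\qquad\text{for all }t=1,\dots,h.
\]
\end{theorem}

Thus uPATH never reports more than a tower, while any method with the same coverage can be made to report any given tower in full. The distribution that forces this is analytic and does not depend on $n$.

The basic mechanism is that a continuous variable can carry information at a scale too fine for the sample to resolve, as in \citet{shah2020}. For example, for $0<\eta<1$ and a positive integer $N$, the density
\[
\{1+\eta\cos2\pi(x_1-Nx_2)\}\{1+\eta\cos2\pi(x_3-Nx_2)\}
\]
is Markov to $1\leftarrow2\to3$, but its weak limit $1+\tfrac12\eta^2\cos2\pi(x_1-x_3)$ as $N\to\infty$ is not. For $p=3$ and $h=2$, Theorem~\ref{thm:lower} is a non-testability statement of the kind treated by \citet{sutherland2026}, and we claim no novelty for that case. The general case needs two further steps. We show that any DAG can imitate a distribution \emph{faithful} to any other DAG with the same marginal graph, using an arbitrarily small perturbation of the uniform density. We then stack these imitations so that every member of the tower is reported under the same distribution.

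\subsection{Classes of Structures}

Suppose that $\calG^*$ is known to lie in a class $\calC$, and let $\mathcal P(\calC)$ be the set of all distributions faithful to a member of $\calC$. A sequence of list estimators is \emph{universally consistent on $\calC$} if $\Pr_P[\calG^*\in\calL_n]\to1$ for every $P\in\mathcal P(\calC)$.

\begin{theorem}\label{thm:exact}
Let $\calC$ be any nonempty class of CPDAGs on $\bfV$.
\begin{enumerate}[(i)]
\item The least $k$ for which lists of size at most $k$ can be universally consistent on $\calC$ is $h(\calC)$. It is attained by $\calT_n\cap\calC$.
\item Over all sequences $(\tilde\calG_n)$ of possibly randomized point estimators,
\[
\sup_{(\tilde\calG_n)}\ \inf_{P\in\mathcal P(\calC)}\ \liminf_{n\to\infty}{\Pr}_P[\tilde\calG_n=\calG^*]=\frac1{h(\calC)} .
\]
The supremum is attained by a uniform draw from $\calT_n\cap\calC$.
\end{enumerate}
Both statements remain true if $P$ is restricted to continuous densities with values in $[1/2,2]$.
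\end{theorem}

In particular, a universally consistent point estimator exists on $\calC$ if and only if $h(\calC)=1$. We next compute the height of some familiar classes. A \emph{multitree} is a DAG with at most one directed path between any two nodes.

\begin{proposition}\label{prop:height}
\begin{enumerate}[(a)]
\item For $1\le d\le p-1$, the CPDAGs of DAGs with in-degree at most $d$ form a class of height $1+(d-1)(2p-d-2)/2$. In particular, the class of all CPDAGs has height $\binom{p-1}{2}+1$.
\item The CPDAGs with a given number of edges form a class of height one.
\item The CPDAGs of multitrees form a class of height one.
\end{enumerate}
\end{proposition}

Multitrees include all polyforests and all two-layer networks, with no bound on the degrees. Their equivalence classes can therefore be learned from any faithful distribution. By contrast, if we know only that the in-degree is at most two, then $p-1$ estimates are necessary and sufficient.

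\section{Discussion}\label{sec:discussion}

We have determined how far the consistency of PATH extends when faithfulness is the only assumption. The construction of the path extends to every distribution, and after pruning it has the optimal length on every class of structures. Selection from the path is possible under any prescribed modulus of continuity, or on any class of height one. On every other class it is impossible under continuity alone.

Our results are pointwise in $P$, with $p$ fixed, as is the theorem that they extend. The sample size $n_0$ depends on the weakest dependence in $P$ and on the decay of the rounding bias. The statistic $\hat\rho$ was chosen for ease of analysis, and we have not studied its numerical performance. It would be of interest to find the analogue of $h(\calC)$ for graphs with latent variables, where our argument based on the roots of a DAG does not directly apply.

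\appendix

\section{Proofs}\label{sec:proofs}

We prove Proposition~\ref{prop:height} first, since it supplies the size bound in Theorem~\ref{thm:upath}. The three theorems follow in order.

\subsection{Proof of Proposition~\ref{prop:height}}

\begin{proof}
(a) Let $\calG_1\prec\dots\prec\calG_h$ be a tower in the class. A skeleton has the same connected components as its marginal graph, so all $\calG_t$ have the same number $c$ of components. Then $\calG_1$ has at least $p-c$ edges. Edge counts increase strictly along the tower, so $h-1\le e-p+c$, where $e$ is the number of edges of $\calG_h$.

Take a representative of $\calG_h$ with in-degree at most $d$, and number its nodes topologically. Each component contains a root, whence
\[
e-p+c\le\sum_{v\text{ not a root}}(\abs{\pa(v)}-1)\le\sum_{v=2}^p(\min\{d,v-1\}-1)=\frac{(d-1)(2p-d-2)}2 .
\]
For equality, start from $1\to2\to\dots\to p$ and add the edges $j\to i$ with $2\le i-j\le d$, one at a time. All these graphs have complete marginal graph, so they form a tower of the required size. The case $d=p-1$ covers all CPDAGs.

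(b) Distinct members of a tower have different numbers of edges.

(c) Suppose that $\calG\prec\calG'$ have the same marginal graph and that $\calG'$ is a multitree. Some edge $j\to i$ of $\calG'$ joins nodes that are nonadjacent in $\calG$. Since the marginal graphs agree, $\calG$ has a collider-free path of length at least two between $i$ and $j$. This is also a path in $\calG'$.

A multitree has no triangle, so consecutive triples on this path are unshielded in both graphs. The path is therefore collider-free in $\calG'$ as well. There it consists of directed paths from some node $v$ to $i$ and to $j$, with $v\ne i$ by acyclicity. Appending $j\to i$ to the latter gives a second directed path from $v$ to $i$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upath}}

\begin{proof}[Proof of Lemma~\ref{lma:rho}]
(a) Take a regular conditional law of $(X_i,X_j)$ given $\bfX_\bfk$. By Fubini's theorem, $\rho_\tau(P)=0$ if and only if, almost surely, its distribution function equals the product of its marginal distribution functions at almost every $(s,t)$. By right continuity, equality then holds at every $(s,t)$.

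(b) Let $\tilde\rho_m(P)$ be \eqref{eq:rho} with the conditioning vector replaced by $\bfX_\bfk^{(m)}$, but with $X_i$ and $X_j$ left unrounded. For indicators $A,A',B$ we have
$\abs{\Cov(A-A',B\mid\cdot)}\le\E[\abs{A-A'}\mid\cdot]$. Also,
$\int_0^1\abs{\ind{X_i^{(m)}\le s}-\ind{X_i\le s}}\,ds\le2^{-m}$. Replacing the two indicators in turn gives
\begin{align}\label{eq:round}
\abs{\rho_\tau(P_m)-\tilde\rho_m(P)}\le2^{1-m}.
\end{align}
The $\sigma$-fields generated by $\bfX_\bfk^{(m)}$ increase to the one generated by $\bfX_\bfk$. Martingale convergence and bounded convergence give $\tilde\rho_m(P)\to\rho_\tau(P)$, which proves the first claim.

We next show that, with $\norm{\cdot}_1$ the total variation norm,
\begin{align}\label{eq:lip}
\abs{\rho_\tau(Q)-\rho_\tau(Q')}\le\norm{Q-Q'}_1 .
\end{align}
Fix $(s,t)$. Let $a,b,c,d$ be the subprobability densities of $\bfX_\bfk$ on the events where the two indicators equal $(1,1),(1,0),(0,1),(0,0)$, with respect to a measure dominating the laws of $\bfX_\bfk$ under $Q$ and $Q'$. The expectation in \eqref{eq:rho} is the integral of $\abs F$, where $F=(ad-bc)/(a+b+c+d)$ and $F(0)=0$. We have $\partial F/\partial a=(b+d)(c+d)/(a+b+c+d)^2\in[0,1]$. By symmetry, all four partial derivatives have absolute value at most one. This proves \eqref{eq:lip}.

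Now let $\bar P$ have density $f_m$. Its rounded law is $P_m$. Under $\bar P$, the positions of the coordinates within their cells are mutually independent and independent of the cells, so $\tilde\rho_m(\bar P)=\rho_\tau(\bar P)$. Applying \eqref{eq:round} to $\bar P$ and \eqref{eq:lip} to $(P,\bar P)$ proves the second claim.

(c) The law $P_{m_n}$ has at most $2^{pm_n}\le\sqrt n$ atoms. By Cauchy--Schwarz, $\E\norm{\hat P_n-P_{m_n}}_1\le n^{-1/4}$. Changing one observation changes this norm by at most $2/n$. The bounded differences inequality shows that it exceeds $2n^{-1/4}$ with probability at most $e^{-\sqrt n/2}$. Apply \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upath}]
Any two members of $\calT_n$ can be labeled so that $\Delta(\calG')\le\Delta(\calG)$. Then $\calG\preceq\calG'$ by line~\ref{algl:prune}. Both have marginal graph $\hat U$, so $\calT_n$ is a tower. The size bound follows from Proposition~\ref{prop:height}(a).

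Let $\epsilon$ be the smallest positive value of $\rho_\tau(P)$ over the finitely many triples, with $\epsilon=1$ if there is none. We work on the event in Lemma~\ref{lma:rho}(c). By faithfulness and Lemma~\ref{lma:rho}, there is a deterministic $n_0$ such that for $n\ge n_0$ we have $2n^{-1/4}\le a_n<\epsilon/3$ and
\begin{align}\label{eq:gap}
\hat\rho_\tau<\epsilon/3\ \text{ if $\tau$ is a d-separation of $\calG^*$},\qquad
\hat\rho_\tau>2\epsilon/3\ \text{ otherwise}.
\end{align}

We first show that $\calG^*$ is a candidate. A truly adjacent pair has $\Phi_{ij}>2\epsilon/3$ and, by (E1), is adjacent in the output of the investigation. Consider a truly nonadjacent pair. If it is nonadjacent in that output, then $\Phi_{ij}\le a_n$ by (E1). Otherwise a separating parent set was evaluated by (E2), since the output neighborhoods contain the true ones. In either case $\Phi_{ij}<\epsilon/3$, so $\bfS(i,j)$ is a true separation set by \eqref{eq:gap}.

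Take $t$ to be the largest $\Phi_{ij}$ over truly nonadjacent pairs, or $-1$ if there are none. This threshold gives the true skeleton, and \texttt{skel-to-cpdag} returns $\calG^*$. If $X_i$ and $X_j$ are independent, then so are their rounded versions, and $\hat\rho_{(i,j,\emptyset)}\le2n^{-1/4}\le a_n$. Together with \eqref{eq:gap}, this shows that $\hat U$ is the marginal graph of $\calG^*$. Hence $\calG^*$ is a candidate, and $\Delta(\calG^*)<\epsilon/3$.

Next, we claim that every candidate $\calG$ satisfies
\begin{align}\label{eq:contain}
\Delta(\calG)<\epsilon/3\quad\Longrightarrow\quad\calG^*\preceq\calG .
\end{align}
By \eqref{eq:gap}, all triples in \eqref{eq:misfit} are then d-separations of $\calG^*$. A node is d-separated from a set whenever it is d-separated from each member by the same conditioning set. Thus each $X_i$ is independent of its other predecessors given $\bfX_{\pa_\calG(i)}$. It follows that $P$ is Markov to $\calG$, and faithfulness gives $\calG^*\preceq\calG$.

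By \eqref{eq:contain}, $\calG^*$ survives line~\ref{algl:prune}. This proves (i), and (iii) is immediate from (i). If $P$ is regular, then after enlarging $n_0$ we have $\Delta(\calG^*)\le b_n(P)+2n^{-1/4}\le a_n$. By \eqref{eq:contain}, every other candidate with misfit at most $a_n$ has more edges than $\calG^*$. This proves (ii). The almost sure statements follow from the Borel--Cantelli lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof has three parts. We first construct the required imitations with vector-valued nodes. We then encode each vector in one real variable. Finally, we apply a diagonal argument once for each member of the tower.

\subsubsection{Imitating a Structure}

Let $\bbT=\mathbb R/\bbZ$ carry the uniform measure, and call its elements \emph{angles}. A \emph{block} with finite index set $J$ is a strictly positive probability density $g$ on $(\bbT^J)^p$ that is a trigonometric polynomial. Node $v$ owns the angles $(y_{v,l})_{l\in J}$, and conditional independences of $g$ refer to these $p$ vectors. We allow $J=\emptyset$, with $g=1$. For $I\subseteq J$, let $g^I$ be the marginal block on the angles indexed by $I$.

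For a positive continuous density, independence of node sets $\bfA$ and $\bfB$ given $\bfC$ is equivalent to the pointwise identity
\begin{align}\label{eq:ci}
g_{\bfA\cup\bfB\cup\bfC}\,g_\bfC=g_{\bfA\cup\bfC}\,g_{\bfB\cup\bfC},
\end{align}
where subscripts denote marginals on sets of nodes. The product $g\otimes g'$ gives each node its angles from two independent blocks, with disjoint index sets. Its conditional laws are products of those of the factors. Hence a conditional independence holds in $g\otimes g'$ exactly when it holds in both $g$ and $g'$.

\begin{lemma}\label{lma:imitate}
Suppose that the DAGs $\calG$ and $\calG'$ have the same marginal graph. For every $\eta>0$ there are a block $g$ and a set $I$ of its indices such that $g$ is Markov to $\calG$, $\norm{\log g}_\infty<\eta$, and $g^I$ is faithful to $\calG'$.
\end{lemma}

\begin{proof}
Let $R(v)$ be the nonempty set of roots of $\calG$ that are ancestors of $v$ in $\calG$. We first note that
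\begin{align}\label{eq:roots}
a\to w\text{ in }\calG'\quad\Longrightarrow\quad R(a)\subseteq R(w).
\end{align}
Indeed, let $r\in R(a)$. Then $r$ and $a$ have a common ancestor in $\calG$, hence in $\calG'$. So $r$ and $w$ have a common ancestor in $\calG'$, hence in $\calG$. Since $r$ is a root of $\calG$, that ancestor is $r$.

\medskip\noindent\emph{Step 1: splitting a network among the roots.}
Let $\calH$ be a subgraph of $\calG'$ on $\bfV$, and let $0<\theta<1/2$. Put $\theta_w=\theta$ if $w$ has a parent in $\calH$, and $\theta_w=0$ otherwise. For each root $r$ of $\calG$, let $\bfV_r=\{w:r\in R(w)\}$. Define angles recursively by
\[
u_{r,w}=\sum_{a\in\pa_\calH(w)\cap\bfV_r}u_{r,a}+\xi_{r,w},\qquad w\in\bfV_r,
\]
where all $\xi_{r,w}$ are independent and $\xi_{r,w}$ has density $1+2\theta_w\cos2\pi\xi$. Set $y_w=\sum_{r\in R(w)}u_{r,w}$. By \eqref{eq:roots},
\[
y_w=\sum_{a\in\pa_\calH(w)}y_a+\sum_{r\in R(w)}\xi_{r,w}.
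\]
Fourier coefficients multiply under convolution, so $(y_w)_{w\in\bfV}$ has density
\begin{align}\label{eq:network}
q_\calH(y)=\prod_{w\in\bfV}\Bigl\{1+2\theta_w^{\abs{R(w)}}\cos2\pi\Bigl(y_w-\sum_{a\in\pa_\calH(w)}y_a\Bigr)\Bigr\}.
\end{align}
This density is Markov to $\calH$, and therefore to $\calG'$.

\medskip\noindent\emph{Step 2: transmission along $\calG$.}
We show that, for small $\theta$, the density $q_\calH$ is a marginal of a nearly uniform block that is Markov to $\calG$. The density $q_r$ of $(u_{r,w})_{w\in\bfV_r}$ is a trigonometric polynomial of degree at most $p$ in each angle. It tends uniformly to one as $\theta\to0$.

For each $w\in\bfV_r$, fix a directed path from $r$ to $w$ in $\calG$, of length $\ell_{r,w}\ge0$. For $0<\lambda<1/(2p)$, let
$\kappa(\xi)=1+2\lambda\sum_{k=1}^p\cos2\pi k\xi$.
Define $\tilde q_r$ by multiplying the Fourier coefficient of $q_r$ at each frequency $\nu\in\bbZ^{\bfV_r}$ by $\prod_{w:\nu_w\ne0}\lambda^{-\ell_{r,w}}$. Then $\tilde q_r$ is real and has integral one. For fixed $\lambda$ it tends uniformly to one as $\theta\to0$, so it is a positive density for small $\theta$.

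Independently for each root $r$, let node $r$ draw a vector indexed by $\bfV_r$ from $\tilde q_r$. Relay its $w$th entry along the chosen path to $w$, as follows. Each successive node on the path receives a new angle, equal to the preceding angle plus independent noise with density $\kappa$. Different pairs $(r,w)$ use separate angles and separate noises. Each relay step for $w$ multiplies a Fourier coefficient with $1\le\abs{\nu_w}\le p$ by $\lambda$. The angles arriving at the nodes of $\bfV_r$ therefore have joint density exactly $q_r$, and we take them as the $u_{r,w}$.

The vector of angles at each node is a function of the vectors at its parents in $\calG$ and of independent noise. The joint law is thus Markov to $\calG$. Its density is a product of the $\tilde q_r$ and of a fixed number of copies of $\kappa$ evaluated at differences of angles. Choosing first $\lambda$ and then $\theta$ small makes its logarithm as small as desired, uniformly.

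Finally, at each node $w$, replace one of the angles $u_{r,w}$ by $y_w$. This invertible integer linear map acts within a node. It preserves the uniform measure, trigonometric polynomials and the Markov property. After adding independent uniform angles so that all nodes have equally many, we obtain a block Markov to $\calG$ whose marginal on one index is $q_\calH$.

\medskip\noindent\emph{Step 3: faithfulness.}
We follow the classical plan of realizing each d-connection on a small subgraph and taking a product \citep{geiger1990}. Suppose that $i$ and $j$ are d-connected given $\bfk$ in $\calG'$, and choose a d-connecting path with the fewest colliders. From each collider choose a shortest directed path to $\bfk$, called its \emph{tail}. Only the last node of a tail lies in $\bfk$.

No tail returns to the path. Suppose that the tail of $c$ first returned at $x\ne c$. Replacing the section between $c$ and $x$ by this part of the tail gives a d-connecting path on which $c$ is not a collider. If $x$ becomes a new collider, the old section began with an edge out of $x$. By acyclicity that section was not a directed path to $c$, so it contained a further collider, which is lost. In all cases the number of colliders falls, a contradiction. The tails are also disjoint. Otherwise, rerouting through a first meeting point of two tails would replace at least two colliders by one.

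Let $\calH$ consist of the path and its tails. In \eqref{eq:network}, integrate out the nodes on the tails that are not in $\bfk$, and set $y_\bfk=0$. Count $i$ and $j$ as noncolliders. What remains is a product with one factor $1+2\theta'\cos2\pi(y_a\pm y_b)$, where $\theta'>0$, for each two consecutive noncolliders $a,b$ on the path. Integrating out the interior noncolliders leaves $1+2\Theta\cos2\pi(y_i\pm y_j)$ with $\Theta>0$. This density is nonconstant and has uniform marginals. Hence $y_i$ and $y_j$ are dependent given $y_\bfk$.

Apply Step 2 to one such $\calH$ for each d-connected triple of $\calG'$, making the sum of the norms of the logarithms less than $\eta$. Let $g$ be the product of these blocks, and let $I$ contain the distinguished index of each. Then $g$ is Markov to $\calG$. The marginal $g^I$ is Markov to $\calG'$ and makes every d-connected triple dependent. Two d-connected sets contain a d-connected pair of nodes, so $g^I$ is faithful to $\calG'$.
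\end{proof}

\subsubsection{Encoding by Frequencies}

Fix the tower $\calG_1\prec\dots\prec\calG_h$. For a block $g$, let $D_l$ be its largest degree in the angles $y_{1,l},\dots,y_{p,l}$. A \emph{state} $\sigma=(g,I,N)$ consists of a block $g$, a set $I$ of \emph{visible} indices, and positive integers $(N_l)_{l\in I}$ such that
\begin{align}\label{eq:separated}
\sum_{l\in I}\nu_lN_l\ne0\quad\text{for every nonzero $\nu\in\bbZ^I$ with $\abs{\nu_l}\le4D_l$ for all $l$}.
\end{align}
Condition \eqref{eq:separated} is preserved when one more index is made visible with any sufficiently large integer. The function $f_\sigma$ on $\bbT^p$ is obtained from $g^I$ by substituting $y_{v,l}=N_lx_v$. We identify $\bbT^p$ with $[0,1)^p$.

An \emph{extension} of $\sigma$ is a state $(g\otimes g',I\cup I',N\cup N')$ in which $g'$ is Markov to $\calG_1$ and $I'$ is a set of indices of $g'$. Its \emph{cost} is $\norm{\log g'}_\infty$. It is \emph{complete} if $I'$ contains every index of $g'$. An extension of an extension is an extension, with cost at most the sum of the two costs, and it is complete if both are. Every state is a complete extension of itself, of cost zero. We write $\E_f$ for expectation under i.i.d.\ sampling from a density $f$.

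\begin{lemma}\label{lma:encode}
Let $\sigma=(g,I,N)$ be a state, and let $\sigma'$ be an extension of cost $c$.
\begin{enumerate}[(a)]
\item $f_\sigma$ is a positive trigonometric polynomial density with exactly the conditional independences of $g^I$.
\item $\norm{\log f_{\sigma'}-\log f_\sigma}_\infty\le c$.
\item If $f_\sigma$ is faithful to $\calG_t$ and $\sigma'$ is complete, then $f_{\sigma'}$ is faithful to $\calG_t$.
\item For every $n$, every bounded measurable $\varphi$ on $(\bbT^p)^n$ and every $\zeta>0$, there is a complete extension $\sigma''$ of $\sigma$, of cost $c$, with $\abs{\E_{f_{\sigma''}}\varphi-\E_{f_{\sigma'}}\varphi}<\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The substitution sends the character with frequencies $(\nu_{v,l})$ to the character with frequencies $(\sum_l\nu_{v,l}N_l)_{v\in\bfV}$. By \eqref{eq:separated}, at each node this map is injective on frequencies with $\abs{\nu_{v,l}}\le2D_l$. Integration over $x_v$ therefore removes exactly the same terms as integration over the angles of $v$. Thus $f_\sigma$ has integral one, and marginalization over nodes commutes with the substitution. For $g^I$, the difference of the two sides of \eqref{eq:ci} has degrees at most $2D_l$. By injectivity, it vanishes identically if and only if it does so after substitution.

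(b) The ratio $f_{\sigma'}/f_\sigma$ is obtained by substitution in a marginal of $g'$. It therefore lies between $\min g'$ and $\max g'$.

(c) The block $g'$ is Markov to $\calG_1$, hence to $\calG_t$. So $g^I\otimes g'$ has the same conditional independences as $g^I$. Apply (a).

(d) Make one further index of $g'$ visible, with a large integer $M$. The resulting density has the form
\[
f_{\sigma'}(x)+\sum_{\nu\in\bbZ^p\setminus\{0\}}c_\nu(x)\,e^{2\pi\mathrm iM\langle\nu,x\rangle},
\]
where the sum is finite and the bounded functions $c_\nu$ do not depend on $M$. Its $n$-fold product has the same form on $(\bbT^p)^n$, with leading term the $n$-fold product of $f_{\sigma'}$. By the Riemann--Lebesgue lemma, the expectation of $\varphi$ tends to $\E_{f_{\sigma'}}\varphi$ as $M\to\infty$. Repeat this for each of the finitely many remaining indices of $g'$.
\end{proof}

\subsubsection{The Diagonal Argument}

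Fix $\beta>0$, and let $\varphi_{t,n}(\calD)=\Pr[\calG_t\in\calL_n\mid\calD]$. The next lemma finds a state at which the estimator keeps reporting $\calG_t$ under all small extensions. The argument is of Baire category type. It is in the spirit of the locking sequences of \citet{blum1975} and the topological approach to testing of \citet{dembo1994}.

\begin{lemma}\label{lma:lock}
Suppose that $f_\sigma$ is faithful to $\calG_t$, that $\eta>0$, and that $\norm{\log f_\sigma}_\infty+\eta\le\log2$. Then there are a complete extension $\sigma'$ of $\sigma$ of cost less than $\eta$, a number $\eta'>0$ and an integer $n'$ with the following property. Every extension $\sigma''$ of $\sigma'$ of cost less than $\eta'$, complete or not, satisfies
\[
\E_{f_{\sigma''}}\varphi_{t,n}\ge\gamma_t-\beta\qquad\text{for all }n\ge n'.
\]
\end{lemma}

\begin{proof}
Suppose not. Failure of an identity \eqref{eq:ci} is an open condition in the uniform norm, and there are finitely many such identities. We may therefore choose $0<\eta_1\le\eta/2$ such that every continuous density $f$ with $\norm{\log f-\log f_\sigma}_\infty\le2\eta_1$ has all the conditional dependences of $f_\sigma$.

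Put $\sigma_0=\sigma$. Suppose that $\sigma_{k-1}$ and $\eta_k$ have been chosen, with $\sigma_{k-1}$ a complete extension of $\sigma$ of cost less than $\eta$. Since the conclusion fails for $(\sigma_{k-1},\eta_k,k)$, there are $n_k\ge k$ and an extension $\sigma_k$ of $\sigma_{k-1}$, of cost less than $\eta_k$, such that
\begin{align}\label{eq:fail}
\E_f\varphi_{t,n_k}<\gamma_t-\beta
\end{align}
for $f=f_{\sigma_k}$. By Lemma~\ref{lma:encode}(d), we may take $\sigma_k$ to be complete. Choose $0<\eta_{k+1}\le\eta_k/2$ so small that \eqref{eq:fail} holds for every density $f$ with $\norm{\log f-\log f_{\sigma_k}}_\infty\le2\eta_{k+1}$. The total cost remains below $2\eta_1\le\eta$, so the construction continues indefinitely.

By Lemma~\ref{lma:encode}(b), the $f_{\sigma_k}$ converge uniformly to a continuous density $f$ with
\[
\norm{\log f-\log f_{\sigma_k}}_\infty\le2\eta_{k+1}\qquad\text{for all }k\ge0 .
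\]
In particular, $f$ takes values in $[1/2,2]$. Each $f_{\sigma_k}$ is faithful to $\calG_t$ by Lemma~\ref{lma:encode}(c). The identities \eqref{eq:ci} pass to uniform limits, so $f$ is Markov to $\calG_t$. It is faithful by the choice of $\eta_1$. Thus $f\in\calF(\calG_t)$, and yet \eqref{eq:fail} holds for every $k$, with $n_k\to\infty$. This contradicts the definition of $\gamma_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sigma^{(0)}$ be the state with no indices, whose density is uniform, and let $\eta^{(0)}=\log2$. We construct states $\sigma^{(t)}$ and positive numbers $\eta^{(t)}\le\eta^{(t-1)}/3$ for $t=1,\dots,h$. The density of $\sigma^{(t)}$ will be faithful to $\calG_t$, and $\sigma^{(t)}$ will extend $\sigma^{(t-1)}$ at cost less than $2\eta^{(t-1)}/3$.

Given $\sigma^{(t-1)}$, apply Lemma~\ref{lma:imitate} to $\calG_1$ and $\calG_t$ with bound $\eta^{(t-1)}/3$. Extend $\sigma^{(t-1)}$ by the resulting block, making visible only the indices supplied by that lemma. The density of $\sigma^{(t-1)}$ is Markov to $\calG_t$, and the new visible marginal is faithful to $\calG_t$. By Lemma~\ref{lma:encode}(a), the density of the extended state is faithful to $\calG_t$.

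Apply Lemma~\ref{lma:lock} to this state with $\eta=\eta^{(t-1)}/3$. Its norm condition holds because the accumulated cost plus $\eta$ is at most $\frac23\sum_{k<t}\eta^{(k)}\le\log2$. Let $\sigma^{(t)}$ be the resulting state, whose density is faithful to $\calG_t$ by Lemma~\ref{lma:encode}(c). Put $\eta^{(t)}=\min\{\eta',\eta^{(t-1)}/3\}$. This completes the construction.

Let $P$ have the density of $\sigma^{(h)}$. For each $0\le t\le h$, the state $\sigma^{(h)}$ extends $\sigma^{(t)}$ at cost at most
\[
\frac23\sum_{k=t}^{h-1}\eta^{(k)}<\eta^{(t)} .
\]
Taking $t=0$ shows that the density lies in $[1/2,2]$, so $P\in\calF(\calG_h)$. For each $t\ge1$, Lemma~\ref{lma:lock} gives $\Pr_P[\calG_t\in\calL_n]\ge\gamma_t-\beta$ for all sufficiently large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Write $h=h(\calC)$. By Theorem~\ref{thm:upath}, $\calT_n\cap\calC$ is a tower in $\calC$, so it has at most $h$ members. For every $P\in\mathcal P(\calC)$, it contains $\calG^*$ with probability tending to one. A uniform draw from it, with an arbitrary output when it is empty, has limiting success probability at least $1/h$.

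Conversely, fix a tower $\calG_1\prec\dots\prec\calG_h$ in $\calC$. Suppose that $\abs{\calL_n}\le k$ always, and that $\liminf_n\Pr_P[\calG^*\in\calL_n]\ge\gamma$ for every $P\in\bigcup_t\calF(\calG_t)$. For the distribution supplied by Theorem~\ref{thm:lower},
\[
k\ \ge\ \liminf_{n\to\infty}\sum_{t=1}^h{\Pr}_P[\calG_t\in\calL_n]\ \ge\ h(\gamma-\beta).
\]
Since $\beta>0$ is arbitrary, $k\ge h\gamma$. Taking $\gamma=1$ proves (i), and taking $k=1$ proves (ii). Only continuous densities with values in $[1/2,2]$ were used.
\end{proof}

\end{document}
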